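# A short proof of the Buckdahn–Jing maximum principle for mean-field control with fractional noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the optimal control of a scalar mean-field SDE driven by a fractional Brownian motion with Hurst parameter $H\in(1/2,1)$, whose diffusion coefficient depends only on the law of the state. For a convex control set and differentiable coefficients with bounded derivatives, we give a short proof of the maximum principle of Buckdahn and Jing. It uses no variational equation, no fractional calculus and no fractional Itô formula. We read the expected Malliavin derivative in the adjoint equation as the derivative of a covariance, which extends its usual meaning. With this reading the adjoint equation, whose solvability was previously assumed, has exactly one solution.

## 1. Introduction

Let $B^H$ be a fractional Brownian motion with $H\in(1/2,1)$. This paper concerns the controlled system

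$$X^u_t=x+\int_0^t\sigma(\mathbb P_{X^u_s})\,dB^H_s+\int_0^t b(\mathbb P_{(X^u_s,u_s)},X^u_s,u_s)\,ds,\qquad t\in[0,T].\tag{1}$$

Here $x\in\mathbb R$, $\mathbb P_\xi$ denotes the law of $\xi$, and the adapted control $u$ takes values in a nonempty convex set $U\subset\mathbb R^m$. A control is optimal if it minimises

$$J(u)=\mathbb E\Big[\int_0^T f(\mathbb P_{(X^u_t,u_t)},X^u_t,u_t)\,dt+g(X^u_T,\mathbb P_{X^u_T})\Big].\tag{2}$$

For Brownian noise, mean-field maximum principles can be found in Carmona and Delarue [7] and, with the joint law of state and control, in Acciaio et al. [1]. For fractional noise without mean-field terms, see Biagini et al. [4] and Han et al. [10]. Uncontrolled mean-field equations with fractional noise are studied in Fan et al. [9].

The maximum principle for (1)–(2) is the main theorem of Buckdahn and Jing [6, Section 4]. They solve (1) by estimates on fractional integral operators and prove that the difference quotients of $X^u$ converge to the solution of a variational equation. They then apply a product formula for mixed Skorohod and Itô integrals. Their adjoint backward SDE (BSDE) contains the expected Malliavin derivative $\mathbb E[\mathbb D^H_tP_t]$ of the unknown. Its solvability is assumed in general and is discussed for constant $\sigma$. The later variants known to us also pass through a variational equation. Douissi et al. [8] treat delays and assume that their adjoint equation is solvable, while Han and Li [11] work in discrete time.

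We prove the theorem of [6] assuming only that $\sigma,b,f,g$ are differentiable with bounded derivatives (Theorem 9). The integrand of $B^H$ in (1) is deterministic, so the integral satisfies an elementary $L^2$ estimate. This estimate solves the state equation, and its transpose solves the adjoint equation, provided $\mathbb E[\mathbb D^H_tP_t]$ is read in the extended sense of Definition 2. The transposition identity then gives an exact formula for $J(u)-J(u^*)$, and dominated convergence finishes the proof. The state is never differentiated with respect to the control. Malliavin calculus enters only to compare our statement with that of [6]. The semilinear equation and the small-time coupled system also studied in [6] are not needed, and we do not treat them.

The general devices are known. Arguing from an exact increment of the cost goes back to Rozonoer [14], and the same computation underlies the usual proofs of sufficiency, including those in [6]. Solving BSDEs through the Riesz theorem is the transposition method of Lü and Zhang [12]. The Brownian counterpart of our identity (7) appears in Backhoff and Silva [3, Proposition 3.1], and exponentially weighted norms are due to Bielecki [5]. Malliavin derivatives extended to all of $L^2$ have been used in control by Agram and Øksendal [2], and a discrete analogue of the covariance in (5) occurs in [11]. Our contribution is to identify the fractional term of [6] as a transpose (Lemma 4), which makes these devices applicable.

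Section 2 contains the estimate, its transpose and the notion of differentiability. Section 3 solves the state and adjoint equations. Section 4 proves the maximum principle and, under convexity assumptions, its converse.

## 2. Preliminaries

### 2.1. Fractional Brownian motion

On a complete probability space $(\Omega,\mathcal F,\mathbb P)$, the process $B^H$ is continuous, centred and Gaussian, with $B^H_0=0$ and $\mathbb E|B^H_t-B^H_s|^2=|t-s|^{2H}$. We use two standard facts [13, Section 5.1]. First, the completed filtration $\mathbb F=(\mathcal F_t)$ of $B^H$ is also that of the underlying Brownian motion $W$. Second, the Wiener integral of $h\in L^2([0,T])$ satisfies

$$\mathbb E\Big|\int_0^Th_s\,dB^H_s\Big|^2=\int_0^T\!\!\int_0^Th_sh_r\,\varphi(s-r)\,ds\,dr,\qquad \varphi(r)=H(2H-1)|r|^{2H-2}.$$

We write $|\cdot|_{L^2}$ for the norm of $L^2(\Omega)$. Let $\mathbb L$ be the space of progressively measurable processes in $L^2(dt\otimes d\mathbb P)$, scalar or vector valued according to context. It contains the deterministic functions $L^2([0,T])$. For $\rho\in\mathbb R$ put

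$$\langle Y,Y'\rangle=\mathbb E\int_0^TY_t\cdot Y'_t\,dt,\qquad \|Y\|_\rho^2=\mathbb E\int_0^Te^{\rho t}|Y_t|^2dt,\qquad \|Y\|=\|Y\|_0 .$$

These norms are equivalent, and $\langle Y,Y'\rangle\le\|Y\|_\rho\|Y'\|_{-\rho}$. The constant $C$ may change between occurrences.

### 2.2. Stochastic integrals and their transposes

For $a\in\mathbb L$ and $h\in L^2([0,T])$, set

$$I_t(a,h)=\int_0^ta_s\,ds+\int_0^th_s\,dB^H_s .$$

**Lemma 1.** *The process $I(a,h)$ has a continuous adapted version. With $K=T+2HT^{2H-1}$, we have for all $t\in[0,T]$ and $\rho>0$*

$$\mathbb E|I_t(a,h)|^2\le K\,\mathbb E\int_0^t(a_s^2+h_s^2)\,ds,\tag{3}$$

$$\|I(a,h)\|_{-\rho}\le\sqrt{K/\rho}\;\|(a,h)\|_{-\rho}.\tag{4}$$

*Proof.* Since $|h_sh_r|\le(h_s^2+h_r^2)/2$ and $\int_{-\ell}^{\ell}\varphi=2H\ell^{2H-1}$,

$$\mathbb E\Big|\int_{t'}^th_s\,dB^H_s\Big|^2\le2H(t-t')^{2H-1}\int_{t'}^th_s^2\,ds,\qquad t'\le t .$$

The integral is Gaussian, so Kolmogorov's criterion gives a continuous version. Taking $t'=0$ and using the Cauchy–Schwarz inequality gives (3). Multiplying (3) by $e^{-\rho t}$ and integrating gives (4). ∎

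**Definition 2.** For $F\in L^2(\Omega)$ and $t\in(0,T]$ we put, whenever the limit exists,

$$\Lambda_tF=\lim_{\delta\downarrow0}\frac1\delta\,\mathbb E\big[F\,(B^H_t-B^H_{t-\delta})\big].\tag{5}$$

This is our reading of $\mathbb E[\mathbb D^H_tF]$. To compare it with [6], recall that the Malliavin derivative $D^H$ acts on polynomials in Wiener integrals by the chain rule and $D^H_r\int_0^Th\,dB^H=h_r$. Its closure as an operator from $L^2(\Omega)$ to $L^2([0,T]\times\Omega)$ has domain $\mathbb D_{H,1,2}$, and $\mathbb D^H_tF=\int_0^T\varphi(t-r)D^H_rF\,dr$. The next lemma serves only for this comparison.

**Lemma 3.** *Let $F\in\mathbb D_{H,1,2}$ and $t\in(0,T]$. If the integral defining $\mathbb E[\mathbb D^H_tF]$ converges absolutely, that is, $\mathbb E\int_0^T\varphi(t-r)|D^H_rF|\,dr<\infty$, then $\Lambda_tF=\mathbb E[\mathbb D^H_tF]$.*

*Proof.* Gaussian integration by parts [13, Lemma 1.2.1], extended by continuity, states that $\mathbb E[F\int_0^Th\,dB^H]=\iint\mathbb E[D^H_rF]\,h_s\,\varphi(s-r)\,ds\,dr$. Hence the quotient in (5) equals

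$$\int_0^T\mathbb E[D^H_rF]\,\varphi_\delta(r)\,dr,\qquad\varphi_\delta(r)=\frac1\delta\int_{t-\delta}^t\varphi(s-r)\,ds .$$

For $r\ne t$ we have $\varphi_\delta(r)\to\varphi(t-r)$. Moreover $\varphi_\delta(r)\le C\varphi(t-r)$. Indeed, if $|t-r|\ge2\delta$, then $|s-r|\ge|t-r|/2$ in the integral. Otherwise $\varphi_\delta(r)\le\delta^{-1}\int_{-3\delta}^{3\delta}\varphi=C\delta^{2H-2}\le C\varphi(t-r)$. Dominated convergence concludes the proof. ∎

Now let $\zeta\in L^2(\mathcal F_T)$ and $\alpha\in\mathbb L$. By the martingale representation theorem there is a unique pair $(P,\beta)\in\mathbb L\times\mathbb L$, with $P$ continuous, such that

$$P_t=\zeta+\int_t^T\alpha_s\,ds-\int_t^T\beta_s\,dW_s .\tag{6}$$

Its first component is $P_t=\mathbb E[\zeta+\int_t^T\alpha_s\,ds\mid\mathcal F_t]$. The following lemma computes the transpose of $I$.

**Lemma 4.** *The limit $q_t=\Lambda_tP_t$ exists for almost every $t$, and $q\in L^2([0,T])$. For all $a\in\mathbb L$ and $h\in L^2([0,T])$,*

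$$\mathbb E[\zeta\,I_T(a,h)]+\langle\alpha,I(a,h)\rangle=\langle P,a\rangle+\langle q,h\rangle .\tag{7}$$

*If $\zeta=0$, then for all $\rho>0$*

$$\|(P,q)\|_\rho\le\sqrt{K/\rho}\;\|\alpha\|_\rho .\tag{8}$$

*Proof.* For $h=0$, identity (7) follows from Fubini's theorem and the formula for $P_t$. For $a=0$, its left side is a bounded linear functional of $h$, by (3). The Riesz theorem therefore gives a unique $q\in L^2([0,T])$ for which (7) holds.

To identify $q$, take $a=0$ and $h=\mathbf 1_{(t-\delta,t]}$. Then $I_s(0,h)$ vanishes for $s\le t-\delta$, and for $s\ge t$ it equals the $\mathcal F_t$-measurable variable $B^H_t-B^H_{t-\delta}$. Thus (7) reads

$$\int_{t-\delta}^tq_s\,ds=\mathbb E\big[P_t(B^H_t-B^H_{t-\delta})\big]+\int_{t-\delta}^t\mathbb E\big[\alpha_s(B^H_s-B^H_{t-\delta})\big]ds .$$

The last term is at most $\delta^{H+1/2}\|\alpha\|=o(\delta)$ in absolute value. Hence $q_t=\Lambda_tP_t$ at every Lebesgue point of $q$.

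Finally, let $\zeta=0$ and choose $(a_t,h_t)=e^{\rho t}(P_t,q_t)$. By (7) and (4),

$$\|(P,q)\|_\rho^2\le\|\alpha\|_\rho\,\|I(a,h)\|_{-\rho}\le\sqrt{K/\rho}\;\|\alpha\|_\rho\,\|(P,q)\|_\rho ,$$

which gives (8). ∎

### 2.3. Differentiability of functions of measures

As in [6, 7], derivatives with respect to measures are taken in the sense of P.-L. Lions. Let $S\subset\mathbb R^d$ be convex, and let $\mathcal P_2(S)$ be the set of laws of square integrable $S$-valued random variables.

**Definition 5.** A function $w:\mathcal P_2(S)\times S\to\mathbb R$ is *differentiable with bounded derivatives* if there are bounded measurable $\mathbb R^d$-valued functions $\partial_zw(\mu,z)$ and $\partial_\mu w(\mu,z,y)$ with the following property. For each fixed $(\xi,z)\in L^2(\Omega;S)\times S$, the remainder $R$ in

$$w(\mathbb P_{\xi'},z')-w(\mathbb P_\xi,z)=\partial_zw(\mathbb P_\xi,z)\cdot(z'-z)+\mathbb E\big[\partial_\mu w(\mathbb P_\xi,z,\xi)\cdot(\xi'-\xi)\big]+R\tag{9}$$

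is $o(|z'-z|+|\xi'-\xi|_{L^2})$ as $(\xi',z')\to(\xi,z)$ in $L^2(\Omega;S)\times S$. We call $w$ *jointly convex* if $R\ge0$ for all $\xi,z,\xi',z'$.

The mean value theorem on the segment from $(\xi,z)$ to $(\xi',z')$ gives

$$|w(\mathbb P_{\xi'},z')-w(\mathbb P_\xi,z)|+|R|\le C\big(|z'-z|+|\xi'-\xi|_{L^2}\big).\tag{10}$$

For $S=\mathbb R\times U$ we separate the state and control components, writing $\partial_zw=(\partial_xw,\partial_uw)$ and $\partial_\mu w=((\partial_\mu w)_1,(\partial_\mu w)_2)$. A tilde marks a random variable transferred to an independent copy of the probability space, and $\widetilde{\mathbb E}$ integrates over that copy only.

## 3. The mean-field SDE and its adjoint equation

The set $\mathcal U$ of admissible controls consists of the $U$-valued elements of $\mathbb L$. If $U$ is bounded, as in [6], these are all the measurable adapted $U$-valued processes, up to modification. From now on we assume:

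**(H1)** The functions $\sigma$ and $g$ (with $S=\mathbb R$) and $b$ and $f$ (with $S=\mathbb R\times U$) are differentiable with bounded derivatives.

For the derivatives of $g$, measurability at each fixed $\mu$ is enough. This is tacit in [6], where it is needed to write the terminal condition. Thus (H1) follows from hypotheses (H2)–(H5) of [6], which also require the derivatives of $\sigma,b,f$ to be Lipschitz.

**Proposition 6.** *Under (H1), equation (1) has a unique solution $X^u\in\mathbb L$ for each $u\in\mathcal U$. It satisfies $\sup_t\mathbb E|X^u_t|^2<\infty$, and*

$$\|X^u-X^v\|+|X^u_T-X^v_T|_{L^2}\le C\|u-v\|,\qquad u,v\in\mathcal U.\tag{11}$$

*Proof.* For $X\in\mathbb L$ put $\Phi(X,u)=x+I\big(b(\mathbb P_{(X,u)},X,u),\sigma(\mathbb P_X)\big)$. By (10), the two integrands are square integrable and are Lipschitz in $(X,u)$ for the norm $\|\cdot\|_{-\rho}$, with a constant independent of $\rho$. For large $\rho$, (4) therefore gives

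$$\|\Phi(X,u)-\Phi(X',v)\|_{-\rho}\le\tfrac12\|X-X'\|_{-\rho}+\tfrac12\|u-v\|_{-\rho}.$$

So $\Phi(\cdot,u)$ has a unique fixed point $X^u$, and $\|X^u-X^v\|_{-\rho}\le\|u-v\|_{-\rho}$. The continuous representative $\Phi(X^u,u)$ solves (1) for every $t$. The bounds at fixed times follow from (3). ∎

Fix $u^*\in\mathcal U$, not necessarily optimal, and write

$$X^*=X^{u^*},\qquad Z^*_t=(X^*_t,u^*_t),\qquad\theta_t=(\mathbb P_{Z^*_t},Z^*_t),\qquad\widetilde\theta_t=(\mathbb P_{Z^*_t},\widetilde Z^*_t).$$

Define

$$\begin{aligned}
\zeta={}&\partial_xg(X^*_T,\mathbb P_{X^*_T})+\widetilde{\mathbb E}\big[\partial_\mu g(\widetilde X^*_T,\mathbb P_{X^*_T},X^*_T)\big],\\
A_t(P,q)={}&\partial_xf(\theta_t)+P_t\,\partial_xb(\theta_t)+q_t\,\partial_\mu\sigma(\mathbb P_{X^*_t},X^*_t)\\
&+\widetilde{\mathbb E}\big[(\partial_\mu f)_1(\widetilde\theta_t,Z^*_t)+\widetilde P_t\,(\partial_\mu b)_1(\widetilde\theta_t,Z^*_t)\big].
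\end{aligned}$$

The adjoint equation of [6] is

$$P_t=\zeta+\int_t^TA_s(P,q)\,ds-\int_t^T\beta_s\,dW_s,\qquad q_s=\Lambda_sP_s .\tag{12}$$

A *solution* is a pair $(P,\beta)\in\mathbb L\times\mathbb L$, with $P$ continuous, such that $q_s$ exists for almost every $s$, $A(P,q)\in\mathbb L$, and (12) holds. These are the integrability requirements of [6].

**Proposition 7.** *Under (H1), equation (12) has a unique solution for each $u^*\in\mathcal U$.*

*Proof.* For $\alpha\in\mathbb L$, let $(P^\alpha,q^\alpha)$ be given by (6) and Lemma 4, with the bounded terminal value $\zeta$ above. Solutions of (12) correspond exactly to fixed points of the map $\alpha\mapsto A(P^\alpha,q^\alpha)$ from $\mathbb L$ to itself. The difference $P^\alpha-P^{\alpha'}$ solves (6) with data $(0,\alpha-\alpha')$. The boundedness of the derivatives and (8) give

$$\|A(P^\alpha,q^\alpha)-A(P^{\alpha'},q^{\alpha'})\|_\rho\le C\|(P^\alpha-P^{\alpha'},q^\alpha-q^{\alpha'})\|_\rho\le C\sqrt{K/\rho}\;\|\alpha-\alpha'\|_\rho ,$$

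with $C$ independent of $\rho$. For large $\rho$ the map is a contraction. ∎

## 4. The mean-field stochastic control problem

Let $(P,\beta)$ solve (12), and define the $\mathbb R^m$-valued process $G\in\mathbb L$ by

$$G_t=\partial_uf(\theta_t)+P_t\,\partial_ub(\theta_t)+\widetilde{\mathbb E}\big[(\partial_\mu f)_2(\widetilde\theta_t,Z^*_t)+\widetilde P_t\,(\partial_\mu b)_2(\widetilde\theta_t,Z^*_t)\big].$$

For $u\in\mathcal U$, the symbol $\Delta$ denotes the value of a quantity along $Z^u=(X^u,u)$ minus its value along $Z^*$. Applying (9) with $\xi=Z^*_t$, $\xi'=Z^u_t$, $z=Z^*_t(\omega)$ and $z'=Z^u_t(\omega)$, we get

$$\Delta b_t=\partial_zb(\theta_t)\cdot\Delta Z_t+\widetilde{\mathbb E}\big[\partial_\mu b(\theta_t,\widetilde Z^*_t)\cdot\Delta\widetilde Z_t\big]+R^b_t .$$

The remainders $R^f_t$, $R^\sigma_t$ and $R^g$ are defined in the same way.

**Lemma 8.** *Under (H1), for every $u\in\mathcal U$,*

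$$J(u)-J(u^*)=\langle G,u-u^*\rangle+\mathbb E\Big[R^g+\int_0^T\big(R^f_t+P_tR^b_t+q_tR^\sigma_t\big)dt\Big].\tag{13}$$

*Moreover, the controls $u^n=u^*+(u-u^*)/n\in\mathcal U$ satisfy*

$$\lim_{n\to\infty}n\big(J(u^n)-J(u^*)\big)=\langle G,u-u^*\rangle .\tag{14}$$

*Proof.* **Step 1. The identity.** Put $\alpha=A(P,q)$. We insert the expansions of $\Delta f$, $\Delta b$, $\Delta\sigma$ and $\Delta g$, and exchange the two copies of $\Omega$ in the terms containing $\partial_\mu$. By the definitions of $A$, $G$ and $\zeta$, this gives

$$\begin{aligned}
\mathbb E\int_0^T\Delta f_t\,dt+\langle P,\Delta b\rangle+\langle q,\Delta\sigma\rangle&=\langle\alpha,\Delta X\rangle+\langle G,\Delta u\rangle+\mathbb E\int_0^T\big(R^f_t+P_tR^b_t+q_tR^\sigma_t\big)dt,\\
\mathbb E[\Delta g]&=\mathbb E[\zeta\,\Delta X_T]+\mathbb E[R^g].
\end{aligned}$$

Since $\Delta X=I(\Delta b,\Delta\sigma)$ and $\Delta\sigma$ is deterministic, (7) gives

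$$\mathbb E[\zeta\,\Delta X_T]+\langle\alpha,\Delta X\rangle=\langle P,\Delta b\rangle+\langle q,\Delta\sigma\rangle .$$

Adding these three equalities yields (13).

**Step 2. The remainders.** Apply (13) to $u^n$. With the increments and remainders of this control, put

$$d^n_t=|\Delta Z_t|+|\Delta Z_t|_{L^2},\qquad r^n_t=\frac{|R^f_t|+|R^b_t|+|R^\sigma_t|}{d^n_t},$$

where $0/0=0$. By (11), $\|d^n\|\le C/n$. Hence $\sum_n\|d^n\|^2<\infty$, and $d^n\to0$ almost everywhere on $[0,T]\times\Omega$. For fixed $(t,\omega)$, the point at which we expand does not depend on $n$. So Definition 5 gives $r^n\to0$ almost everywhere, while (10) gives $r^n\le C$. By the Cauchy–Schwarz inequality and dominated convergence,

$$n\,\mathbb E\int_0^T\big|R^f_t+P_tR^b_t+q_tR^\sigma_t\big|\,dt\le n\|d^n\|\,\big\|(1+|P|+|q|)\,r^n\big\|\longrightarrow0 .$$

Likewise, $e^n=|\Delta X_T|+|\Delta X_T|_{L^2}$ satisfies $|e^n|_{L^2}\le C/n$ by (11). Thus $R^g/e^n$ is bounded and tends to $0$ almost surely, and $n\,\mathbb E|R^g|\le C|R^g/e^n|_{L^2}\to0$. This proves (14). ∎

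We can now prove the maximum principle.

**Theorem 9.** *Let $H\in(1/2,1)$, let $U$ be convex, and assume (H1). If $(X^*,u^*)$ is an optimal pair for (1)–(2), then the adjoint equation (12) has a unique solution $(P,\beta)$, and $dt\otimes d\mathbb P$-almost everywhere*

$$G_t\cdot(v-u^*_t)\ge0\qquad\text{for all }v\in U.\tag{15}$$

*If $U$ is also open, then the following system holds, with $\mathbb E[\mathbb D^H_sP_s]$ read as $\Lambda_sP_s$:*

$$\left\{\begin{aligned}
X^*_t={}&x+\int_0^t\sigma(\mathbb P_{X^*_s})\,dB^H_s+\int_0^tb(\theta_s)\,ds,\\
P_T={}&\partial_xg(X^*_T,\mathbb P_{X^*_T})+\widetilde{\mathbb E}\big[\partial_\mu g(\widetilde X^*_T,\mathbb P_{X^*_T},X^*_T)\big],\\
P_t={}&P_T-\int_t^T\beta_s\,dW_s+\int_t^T\Big\{\partial_xf(\theta_s)+P_s\,\partial_xb(\theta_s)+\partial_\mu\sigma(\mathbb P_{X^*_s},X^*_s)\,\mathbb E[\mathbb D^H_sP_s]\\
&\qquad+\widetilde{\mathbb E}\big[(\partial_\mu f)_1(\widetilde\theta_s,Z^*_s)+\widetilde P_s(\partial_\mu b)_1(\widetilde\theta_s,Z^*_s)\big]\Big\}ds,\\
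0={}&\partial_uf(\theta_t)+P_t\,\partial_ub(\theta_t)+\widetilde{\mathbb E}\big[(\partial_\mu f)_2(\widetilde\theta_t,Z^*_t)+\widetilde P_t(\partial_\mu b)_2(\widetilde\theta_t,Z^*_t)\big],\quad dt\otimes d\mathbb P\text{-a.e.}
\end{aligned}\right.\tag{16}$$

*Proof.* Proposition 7 provides $(P,\beta)$. Optimality and (14) give $\langle G,u-u^*\rangle\ge0$ for all $u\in\mathcal U$. Given $v\in U$, take $u=v$ on the progressively measurable set $\{G\cdot(v-u^*)<0\}$ and $u=u^*$ elsewhere. It follows that this set is null. Letting $v$ run through a countable dense subset of $U$ proves (15). If $U$ is open, we may take $v=u^*_t(\omega)-\varepsilon G_t(\omega)$ in (15) for small $\varepsilon>0$. Hence $G=0$ almost everywhere, which is the last line of (16). The other lines are (1) and (12). ∎

**Remark 10.** System (16) is the conclusion of the main theorem of [6], where $U$ is bounded, open and convex and a solution of the adjoint equation is assumed to exist. Take any such solution, with $\mathbb E[\mathbb D^H_sP_s]$ given by its absolutely convergent defining integral. By Lemma 3 it solves (12), so by uniqueness it is the solution in Theorem 9. Hence Theorem 9 contains the theorem of [6].

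More generally, (7) is the expected product formula on which [6] relies, and it determines $q$ uniquely. Every interpretation of $\mathbb E[\mathbb D^H_sP_s]$ for which that formula holds therefore agrees with ours almost everywhere.

**Remark 11.** An extended reading is necessary once solvability is no longer assumed. Take $x=0$, $b=g=0$, $\sigma(\mu)=\int y\,\mu(dy)$, $f(\mu,y,u)=u\sin y$ and $U=(-2,2)$. These data satisfy (H2)–(H5) of [6]. We have $X^u=0$ for all $u$, so every control is optimal.

Choose $u^*_t=\mathbf 1_\Gamma\mathbf 1_{\{t>T/2\}}$, where $\Gamma=\{B^H_{T/2}>0\}$. Whatever deterministic function $q$ is used in the adjoint equation,

$$P_t=(T-t)\mathbf 1_\Gamma+\int_t^Tq_s\,ds,\qquad T/2<t<T.$$

An indicator is Malliavin differentiable only if its event has probability $0$ or $1$ [13, Proposition 1.2.6]. Thus $P_t\notin\mathbb D_{H,1,2}$ for these $t$.

Identity (13) also yields the two sufficiency theorems of [6]. Their hypotheses (H6) and (H7) are covered by the following assumption.

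**(H2)** The function $g$ is jointly convex, and one of the following holds:

(i) $f+yb+z\sigma$ is jointly convex for all $y,z\in\mathbb R$, where $\sigma$ is evaluated at the first marginal of the joint law;

(ii) $\sigma$ is constant, $f$ and $b$ are jointly convex, and $\partial_xg$, $\partial_\mu g$, $\partial_xf$, $(\partial_\mu f)_1$ and $(\partial_\mu b)_1$ are nonnegative.

**Corollary 12.** *Under (H1) and (H2), every $u^*\in\mathcal U$ satisfying (15) is optimal.*

*Proof.* In (13) we have $\langle G,u-u^*\rangle\ge0$ and $R^g\ge0$. It remains to show that $R^f+PR^b+qR^\sigma\ge0$. In case (i) this is the assumption.

In case (ii) it suffices to prove $P\ge0$. Let $L$ bound the derivatives of $b$, and put $Q_t=e^{-Lt}P_t$. By (12) and the sign conditions,

$$Q_t=\mathbb E\Big[e^{-LT}\zeta+\int_t^T\big(LQ_s+e^{-Ls}A_s(P,q)\big)ds\,\Big|\,\mathcal F_t\Big]\ge-L\,\mathbb E\Big[\int_t^T\big(2Q_s^-+\mathbb E[Q_s^-]\big)ds\,\Big|\,\mathcal F_t\Big].$$

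Thus $\mathbb E[Q_t^-]\le3L\int_t^T\mathbb E[Q_s^-]\,ds$, and Gronwall's inequality gives $Q^-=0$. ∎
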